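# Causal Graphs without Underdetermined Edges Are Identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of a causal graph is underdetermined if it can be deleted without changing the Markov equivalence class. Such edges are known to be abundant in random graphs with hidden confounders. We ask what is left when none remain. Even if both confounding and cycles are allowed, a graph on $n$ vertices without underdetermined edges has at most $\binom n2$ edges, and this bound is tight. The reason is a link to parameter identification: the covariance matrix of a linear model on such a graph generically determines the parameters up to finitely many choices. If the graph is acyclic, the parameters are generically unique, and every direct effect is given by an instrumental variable formula. As a consequence, a graph whose indistinguishable parameters generically form a set of dimension $d$ has at least $2^d$ Markov equivalent subgraphs.

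## 1 Introduction

Observational data leave two kinds of ambiguity in a causal model. The first concerns the graph: conditional independence tests cannot tell apart the members of a Markov equivalence class. The second concerns the strength of the effects: even when the graph is known and all mechanisms are linear, different coefficients may produce the same covariance matrix. For directed acyclic graphs (DAGs), the first ambiguity only affects edge directions and the second is absent. Hidden confounders and feedback make both worse.

Jahn, Eberhardt and Schulman [2025] quantified the first ambiguity. They call an edge *underdetermined* if deleting it preserves Markov equivalence. Using such edges, they show that the class of a uniformly random acyclic directed mixed graph (ADMG) has expected size $2^{\Omega(n^2)}$. Their basic example has the edges $v_1\to v_2$, $v_2\to v_3$, $v_2\leftrightarrow v_3$ and $v_1\to v_3$, the last of which is underdetermined. This example has a further property. Its linear model is not identifiable, but deleting $v_1\to v_3$ leaves the instrumental variable model, which is. We ask whether this is a coincidence. If we delete underdetermined edges one at a time until none is left, how many edges can remain, and can their coefficients be recovered?

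Earlier work on identification starts from other properties of the graph. Graphs with at most one edge per pair of vertices are generically identifiable if they are acyclic [Brito and Pearl, 2002a], and identifiable up to finitely many choices in general [Améndola et al., 2020]. For other graphs, there are sufficient criteria that look for suitable systems of paths [Brito and Pearl, 2002b, Foygel et al., 2012, Chen et al., 2016, Kumor et al., 2020]. Every ADMG is Markov equivalent to an identifiable one, namely its maximal ancestral graph [Richardson and Spirtes, 2002], but this construction generally adds edges. Edge deletions have been studied for finer equivalences, defined by the covariance matrices that a graph can generate [van Ommen and Mooij, 2017, Ghassami et al., 2020]. To our knowledge, graphs that are minimal within their Markov equivalence class have not been examined in this light.

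In this paper, we show that the example is no coincidence. A continuum of indistinguishable parameters always comes with an underdetermined edge. In acyclic graphs, so does every failure of generic identifiability.

### 1.1 Our Results

We work with directed mixed graphs, which may contain both cycles and bidirected edges. They include ADMGs and directed cyclic graphs (DCGs). An edge that is not underdetermined is *determined*. A directed edge is *parallel* if its endpoints are also joined by another edge.

A graph is *finitely identifiable* if a generic covariance matrix of its linear model arises from only finitely many parameter values. It is *rationally identifiable* if the parameters are rational functions of the covariance matrix. Formal definitions are in Section 2.

**Theorem 1.** *Let $G$ be a directed mixed graph.*

*(a) If every parallel directed edge of $G$ is determined, then $G$ is finitely identifiable.*

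*(b) If $G$ is acyclic and every directed edge of $G$ is determined, then $G$ is rationally identifiable.*

Part (a) contains the theorem of Améndola et al. [2020] as the case with no parallel edges. Part (b) covers all ancestral graphs, and also graphs on which the half-trek criterion of Foygel et al. [2012] fails. We show by example that part (b) becomes false if we allow cycles, or if we only require the parallel edges to be determined.

The same argument answers the counting question. Let $|G|$ be the number of edges of $G$. Let $m(G)$ be the number of vertex pairs that are not d-separated by any set. Let $d(G)$ be the dimension of the set of parameters that produce a generic covariance matrix of the model.

**Theorem 2.** *Let $G$ be a directed mixed graph on $n$ vertices.*

*(a) At most $m(G)\le\binom n2$ edges of $G$ are determined.*

*(b) At least $2^{d(G)}$ subgraphs of $G$ are Markov equivalent to $G$, and $d(G)\ge |G|-m(G)$.*

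Every DAG has exactly $m(G)$ determined edges, so part (a) is tight. For comparison, ADMGs and DCGs can have $2\binom n2$ edges, and directed mixed graphs can have $3\binom n2$. Since part (b) counts subgraphs, it gives a lower bound on the size of the equivalence class within each of these model classes. It applies to every graph, and so complements the average-case bounds of Jahn et al. [2025].

Section 2 collects definitions and known facts. Section 3 proves Theorem 1(a) and Theorem 2, and Section 4 proves Theorem 1(b). Each of these two sections uses one technical proposition that is proved in the appendix. Section 5 discusses the results.

## 2 Preliminaries

### 2.1 Graphical Models

A *directed mixed graph* $G$ has a set $V$ of $n$ vertices. Two distinct vertices $a,b$ may be joined by any subset of the edges $a\to b$, $b\to a$ and $a\leftrightarrow b$. All cycles are directed. An ADMG has no cycles, and a DCG has no bidirected edges. The edges $a\to b$ and $a\leftrightarrow b$ form a *bow*, and the edges $a\to b$ and $b\to a$ form a *2-cycle*.

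Subgraphs always have the full vertex set. We write $G-e$ and $G+e$ for the deletion and insertion of an edge.

The set $\mathrm{An}_G(U)$ consists of $U$ and all vertices with a directed path into $U$. A set $A$ is *ancestral in $G$* if $\mathrm{An}_G(A)=A$. It is then also ancestral in every subgraph of $G$.

The *districts* of an ancestral set $A$ are the connected components of the graph on $A$ formed by the bidirected edges inside $A$. The *family* of a district $D$ is
$$F_G(D)=D\cup \mathrm{Pa}_G(D),$$
where $\mathrm{Pa}_G(D)$ is the set of parents of vertices in $D$. The *moral graph* $M_G(A)$ is the undirected graph on $A$ in which two vertices are adjacent if they lie in a common family. Enlarging $G$ or $A$ never removes an edge from the moral graph.

### 2.2 Markov Equivalence

An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *active given $Z$* if its colliders lie in $\mathrm{An}_G(Z)$ and its other vertices lie outside $Z$. Two vertices $u,w\notin Z$ are *d-separated given $Z$* if no path between them is active, and *d-connected* otherwise. Two graphs are *Markov equivalent*, written $G\equiv H$, if they have the same d-separations. An edge $e$ of either type is *underdetermined* if $G-e\equiv G$.

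Every d-separation of a graph also holds in its subgraphs. Hence, if $H\subseteq G$ and $H\equiv G$, then every graph between $H$ and $G$ is equivalent to $G$. In particular, all edges of $G$ outside $H$ are underdetermined.

**Lemma 3** [Spirtes, 1995, Richardson, 2003]. *The vertices $u,w$ are d-separated given $Z$ in $G$ if and only if $Z$ separates $u$ from $w$ in $M_G(\mathrm{An}_G(\{u,w\}\cup Z))$.*

The two references treat DCGs and ADMGs, respectively. The general case follows from the first by replacing each bidirected edge with a new common parent. We will use the lemma in the following form.

**Observation 4.** *Let $H\subseteq G$, let $A\supseteq\{u,w\}\cup Z$ be ancestral in $H$, and let $A'=\mathrm{An}_G(A)$. Suppose that $Z$ separates $u$ from $w$ in $M_H(A)$ but not in $M_G(A')$. Then there are distinct $x,y\in A$ that are non-adjacent in $M_H(A)$ and are joined in $M_G(A')$ by a path with no interior vertex in $A$. In particular, $H\not\equiv G$.*

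*Proof.* Take a path from $u$ to $w$ in $M_G(A')$ that avoids $Z$, and list its vertices in $A$ in order. Some two consecutive vertices $x,y$ of this list are non-adjacent in $M_H(A)$. By Lemma 3, the set $A\setminus\{x,y\}$ d-separates them in $H$ but not in $G$. ∎

### 2.3 Linear Models

The linear model of $G$ is
$$X_b=\sum_{a\to b}\lambda_{ab}X_a+\varepsilon_b\qquad(b\in V).$$
The matrix $\Lambda=(\lambda_{ab})$ is supported on the directed edges, and $I-\Lambda$ is invertible. The errors have a positive definite covariance matrix $\Omega=(\omega_{ab})$ whose off-diagonal entries are supported on the bidirected edges. There are $n+|G|$ parameters, and the covariance matrix of $X$ is
$$\Sigma=(\sigma_{ab})=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$
The equations indexed by an ancestral set $A$ involve no other variables. For generic parameters, the principal submatrices on $A$ therefore satisfy
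$$(\Sigma_A)^{-1}=(I-\Lambda_A)\,(\Omega_A)^{-1}\,(I-\Lambda_A)^T. \tag{1}$$

Let $\mathcal V(G)$ be the complex Zariski closure of the set of these matrices $\Sigma$. It is an irreducible variety. Its dimension, denoted $\dim G$, is the maximal rank of the Jacobian of $(\Lambda,\Omega)\mapsto\Sigma$. The generic fibre of this map has dimension
$$d(G)=n+|G|-\dim G.$$
We call $G$ *finitely identifiable* if $d(G)=0$. A parameter is *rationally identifiable* if it generically equals a rational function of $\Sigma$, and $G$ is rationally identifiable if all its parameters are.

We write $\sigma_{uw\cdot Z}=\sigma_{uw}-\Sigma_{uZ}(\Sigma_Z)^{-1}\Sigma_{Zw}$ for the partial covariance.

**Lemma 5** [Spirtes et al., 1998, Koster, 1999]. *The vertices $u,w$ are d-separated given $Z$ in a directed mixed graph if and only if $\sigma_{uw\cdot Z}$ vanishes identically on its linear model.*

This links d-separation to dimension in two ways.

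**Lemma 6.** *(a) If $H\subseteq G$, then $\dim H\le\dim G$, and equality implies $H\equiv G$.*

*(b) We have $\dim G\le n+m(G)$.*

*Proof.* For (a), note that $\mathcal V(H)\subseteq\mathcal V(G)$. Nested irreducible varieties of equal dimension coincide. In that case the same polynomials $\det(\Sigma_Z)\,\sigma_{uw\cdot Z}$ vanish on both, and Lemma 5 gives $H\equiv G$.

For (b), choose a d-separating set $Z$ for each of the $\binom n2-m(G)$ pairs $u,w$ that have one. The polynomial $\det(\Sigma_Z)\,\sigma_{uw\cdot Z}$ vanishes on $\mathcal V(G)$, and its differential at the point $I\in\mathcal V(G)$ is $d\sigma_{uw}$. So the Zariski tangent space at $I$ has dimension at most $n+m(G)$, and this bounds $\dim G$. ∎

## 3 Directed Mixed Graphs

Our plan is to rebuild $G$ from a finitely identifiable subgraph, one edge at a time. By Lemma 6(a), an insertion that destroys a d-separation raises the dimension, so it preserves finite identifiability. The danger is that we get stuck: several edges might together destroy a d-separation although none of them does so alone.

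A directed edge affects Lemma 3 in two ways. It enlarges a family, and it enlarges sets of ancestors. We show that the process cannot get stuck if only the second effect is left.

**Definition 7.** A subgraph $H$ of $G$ is *full* if $M_H(A)=M_G(A)$ for every set $A$ that is ancestral in $G$.

Every graph between a full subgraph and $G$ is again full. A full subgraph need not be equivalent to $G$, because it may have more ancestral sets. For example, deleting $v_2\to v_3$ from the instrumental variable graph leaves a full subgraph in which $v_1$ and $v_3$ are marginally d-separated.

**Lemma 8.** *Let $H$ be a full subgraph of $G$. If $H+e\equiv H$ for every directed edge $e$ of $G$ outside $H$, then $H\equiv G$.*

*Proof.* Let $u,w$ be d-separated given $Z$ in $H$. Consider the sets $A\supseteq\{u,w\}\cup Z$ that are ancestral in $H$ and for which $Z$ separates $u$ from $w$ in $M_H(A)$. By Lemma 3 such a set exists. Choose a maximal one.

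We claim that $A$ is ancestral in $G$. Otherwise, $G$ has an edge $e=a\to b$ with $a\notin A$ and $b\in A$, and this edge is not in $H$. The set $A'=\mathrm{An}_{H+e}(A)$ is ancestral in $H$ and strictly contains $A$. By maximality, $Z$ does not separate $u$ from $w$ in $M_H(A')$, and hence not in $M_{H+e}(A')$. Observation 4 gives $H+e\not\equiv H$, a contradiction.

Since $H$ is full, $Z$ now separates $u$ from $w$ in $M_G(A)$. It therefore also does so in the subgraph $M_G(\mathrm{An}_G(\{u,w\}\cup Z))$. Thus $u,w$ are d-separated given $Z$ in $G$. ∎

It remains to find a starting point that is both full and finitely identifiable. The directed edge of a bow contributes nothing to any family, so it can be deleted. The edges of a 2-cycle may both be needed, and the next proposition handles them.

**Proposition 9.** *Let $H$ be a directed mixed graph without bows. Suppose that for every edge $e$ on a 2-cycle, there is an ancestral set $A$ of $H$ with $M_{H-e}(A)\ne M_H(A)$. Then $H$ is finitely identifiable.*

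As in Améndola et al. [2020], we study the model near $\Lambda=0$, $\Omega=I$. To first order, $\Sigma$ reveals every parameter outside the 2-cycles, but only the sum $\lambda_{ab}+\lambda_{ba}$ on a 2-cycle. The missing information comes from higher-order terms. For each edge $e$ on a 2-cycle, the hypothesis gives an entry of (1) whose leading term is a monomial containing $\lambda_e$ and at most one other directed coefficient. These sums and products together have a Jacobian of full rank. The proof is in Appendix A.

**Corollary 10.** *Every directed mixed graph $G$ has a finitely identifiable subgraph $H\equiv G$ that is obtained by deleting only parallel directed edges.*

*Proof.* Consider the full subgraphs of $G$ that keep every bidirected edge and keep at least one edge between any two adjacent vertices. The graph $G$ is one of them. Let $H_0$ be a minimal one. All edges of $G$ outside $H_0$ are parallel directed edges.

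Suppose that $H_0$ has a bow $a\to b$, $a\leftrightarrow b$. Every ancestral set containing $b$ contains $a$ in the same district. So deleting $a\to b$ changes no family, which contradicts minimality. Hence $H_0$ has no bows.

If $e$ lies on a 2-cycle of $H_0$, then $H_0-e$ is not full, again by minimality. Hence $M_{H_0-e}(A)\neq M_{H_0}(A)$ for some set $A$ that is ancestral in $G$, and thus in $H_0$. By Proposition 9, $H_0$ is finitely identifiable.

Now let $H$ be maximal among the finitely identifiable graphs with $H_0\subseteq H\subseteq G$. For every edge $e$ of $G$ outside $H$, maximality gives
$$\dim(H+e)\le n+|H|=\dim H.$$
So $H+e\equiv H$ by Lemma 6(a). Since $H$ is full, Lemma 8 gives $H\equiv G$. ∎

*Proof of Theorem 1(a).* Take $H$ as in Corollary 10. An edge of $G$ outside $H$ would be a parallel directed edge that is underdetermined. Hence $G=H$. ∎

*Proof of Theorem 2.* Take $H$ as in Corollary 10. By Lemma 6,
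$$|H|=\dim H-n\le\dim G-n\le m(G).$$
Every determined edge of $G$ lies in $H$, which proves (a). The same inequalities give
$$|G|-|H|\ge d(G)\ge |G|-m(G).$$
All $2^{|G|-|H|}$ graphs between $H$ and $G$ are equivalent to $G$, which proves (b). ∎

As an example, place five vertices on a ring and join neighbours by 2-cycles. The only nonempty ancestral set is $V$, and its moral graph is complete. The pair $\{i-1,i+1\}$ lies only in the family of $i$, so both edges into $i$ are determined. This graph therefore attains the bound $\binom52=10$. It is finitely identifiable although all of its edges are parallel.

For graphs with cycles, finite identifiability cannot be improved to uniqueness. All edges of the directed triangle are determined, but its generic fibre has two points [Drton et al., 2011].

## 4 Acyclic Directed Mixed Graphs

To obtain uniqueness, we construct an instrument for each edge. Suppose that $a\to b$ is determined, so that deleting it creates a new d-separation. This d-separation may concern vertices far from $b$ and may condition on descendants of $b$, so it does not directly give an instrument.

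If the coefficients downstream of $b$ are already known, however, we can subtract their contributions. This is the auxiliary variable technique of Chen et al. [2016], and it corresponds to the following operation.

**Definition 11.** Let $b$ be a vertex on no cycle of $G$, and let $W_b$ be the set of its descendants, excluding $b$ itself. The graph $G^b$ is obtained from $G$ by deleting every directed edge that points to a vertex of $W_b$.

Neither $b$ nor any vertex of $W_b$ has a child in $G^b$. The key fact is that a determined edge into $b$ stays determined under this operation, with a witness that has $b$ as an endpoint.

**Proposition 12.** *Let $e=a\to b$ be a determined edge of a directed mixed graph $G$, where $b$ lies on no cycle. Then there are a vertex $z\ne b$ and a set $Z\subseteq V\setminus\{z,b\}$ such that $z,b$ are d-separated given $Z$ in $G^b-e$ and d-connected given $Z$ in $G^b$.*

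The idea is that Observation 4 gives two non-adjacent vertices that become connected when $e$ is inserted. They cannot both lie in the family of the district of $b$. One that lies outside this family, or else one of its children, serves as $z$. The proof is in Appendix B.

**Corollary 13.** *In the setting of Proposition 12, $\lambda_{ab}$ is generically a rational function of $\Sigma$ and the coefficients of the directed edges pointing to $W_b$.*

*Proof.* Define
$$Y_v=X_v-\sum_{u\to v}\lambda_{uv}X_u\quad(v\in W_b),\qquad Y_v=X_v\quad(v\notin W_b).$$
The covariance matrix $\Sigma^*$ of $Y$ is a polynomial in $\Sigma$ and the given coefficients. No vertex outside $W_b$ has a parent in $W_b$. Hence $Y$ follows the linear model of $G^b$, with the remaining parameters unchanged.

Since $b$ has no children in $G^b$, replacing $Y_b$ by $Y_b-\lambda_{ab}Y_a$ gives a vector that follows the model of $G^b-e$. Take $z$ and $Z$ from Proposition 12. By Lemma 5,
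$$\sigma^*_{zb\cdot Z}-\lambda_{ab}\,\sigma^*_{za\cdot Z}=0.$$
Lemma 5 applied to $G^b$ shows that $\sigma^*_{zb\cdot Z}$ is not identically zero. So neither is $\sigma^*_{za\cdot Z}$, and generically
$$\lambda_{ab}=\frac{\sigma^*_{zb\cdot Z}}{\sigma^*_{za\cdot Z}}.$$
∎

This is the conditional instrument formula [Brito and Pearl, 2002b]. When $z=a$, it is a regression coefficient.

*Proof of Theorem 1(b).* Process the vertices in reverse topological order. When we reach $b$, all coefficients of edges pointing to $W_b$ are already rational functions of $\Sigma$. By Corollary 13, so are the coefficients of the edges pointing to $b$. This identifies $\Lambda$, and then $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$. ∎

The same induction gives a local statement. In any ADMG, $\lambda_{ab}$ is rationally identifiable if $a\to b$ and all directed edges pointing to $W_b$ are determined. We end the section with three examples.

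**Ancestral graphs.** In an ancestral ADMG, no bidirected edge joins a vertex to one of its ancestors. Thus $b$ forms a district of its own in $A=\mathrm{An}_G(b)$ and has no children there. For every edge $e=a\to b$, the vertices $a,b$ are then non-adjacent in $M_{G-e}(A)$. So all directed edges are determined, and Theorem 1(b) applies.

**A graph beyond the half-trek criterion.** Take six vertices $a_i,b_i$, with indices modulo 3, and the edges
$$a_i\to b_i,\qquad a_i\leftrightarrow b_i,\qquad a_i\leftrightarrow b_{i+1},\qquad a_i\to b_{i+2}.$$
Deleting $a_i\to b_{i+2}$ makes its endpoints marginally d-separated. Deleting $a_i\to b_i$ makes $b_i,b_{i+1}$ d-separated given $\{a_{i+1},a_{i+2}\}$, whereas before they were adjacent in every moral graph containing them. So Theorem 1(b) applies.

The criterion of Foygel et al. [2012] needs a half-trek to $a_i$ that starts neither at $b_i$ nor at a bidirected neighbour of $b_i$. The only possible start is $b_{i+1}$. Because of the half-trek $b_i\leftrightarrow a_{i-1}\to b_{i+1}$, the criterion then requires $b_{i+1}$ to be solved before $b_i$. This cannot hold for all $i$.

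**The downstream edges matter.** Consider the ADMG with the edges
$$a\to b,\quad b\to u,\quad b\to w,\quad a\leftrightarrow b,\quad a\leftrightarrow u,\quad a\leftrightarrow w.$$
Its only parallel directed edge is $a\to b$. This edge is determined, since deleting it makes $u,w$ d-separated given $b$. A matrix $\Lambda$ is compatible with $\Sigma$ exactly when the resulting errors of $b,u,w$ are uncorrelated. Put
$$r_v=\frac{\sigma_{vb}}{\sigma_{bb}},\qquad \tau=\frac{\lambda_{ab}}{1-\lambda_{ab}r_a},\qquad s_u=r_u-\lambda_{bu},\qquad s_w=r_w-\lambda_{bw}.$$
The three conditions become
$$s_u\sigma_{bb}=\tau\,\sigma_{au\cdot b},\qquad s_w\sigma_{bb}=\tau\,\sigma_{aw\cdot b},\qquad s_us_w\sigma_{bb}=-\sigma_{uw\cdot b}.$$
They are unchanged if $\tau,s_u,s_w$ all change sign, so $\lambda_{ab}$ is not unique. Thus the hypothesis of Theorem 1(a) does not give uniqueness, even without cycles.

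If we add $b\leftrightarrow w$, then $a\to b$ is still determined, but the second condition disappears. Now $(c\tau,cs_u,s_w/c)$ is a solution for every $c$ near 1. So a single determined edge can have infinitely many compatible coefficients.

## 5 Discussion

Underdetermined edges were introduced to explain why Markov equivalence classes are large. Our results show that they also accompany every continuous ambiguity in the parameters, and every generic ambiguity if the graph is acyclic. Deleting them one at a time, in any order, ends in a graph whose number of parameters equals the dimension of its model. For ADMGs, this takes polynomial time by the equivalence test of Hu and Evans [2020].

Such a deletion is still a modelling assumption. It preserves the conditional independences, but it may shrink the set of covariance matrices, and it does not recover the coefficients of the original graph. The order of deletions also matters. The ADMG with a bow from $v_i$ to $v_j$ for all $i<j$ is equivalent to the complete DAG, which has $\binom n2$ determined edges. It is also equivalent to its subgraph with only $2n-3$ edges, consisting of $v_1\to v_2$ and the bows from $v_i$ to $v_{i+1}$ for $i\ge2$.

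Two questions about graphs with cycles remain open. We do not know whether the subgraph in Corollary 10 can always be chosen to have the same dimension as $G$, so that it preserves all polynomial constraints on $\Sigma$. We also have no graphical formula for the finite number of solutions in Theorem 1(a).

## A Proofs for Directed Mixed Graphs

**Proposition 9.** *Let $H$ be a directed mixed graph without bows. Suppose that for every edge $e$ on a 2-cycle, there is an ancestral set $A$ of $H$ with $M_{H-e}(A)\ne M_H(A)$. Then $H$ is finitely identifiable.*

*Proof.* We exhibit functions of $\Sigma$ whose Jacobian with respect to the parameters has rank $n+|H|$ at some point. To compute the rank, we use the standard degeneration to leading terms.

**Step 1: a function for each edge on a 2-cycle.** Let $e=a\to b$ lie on a 2-cycle, and let $A$ be as in the hypothesis. Then $b\in A$. Let $D$ be the district of $b$ in $A$. Deleting $e$ can only change the family of $D$, and only by removing $a$. Since the moral graph changes, two things hold:

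- $a\notin D$, and $b$ is the only child of $a$ in $D$;
- there is $x\in F_H(D)\setminus\{a\}$ such that no other district has both $a$ and $x$ in its family.

Let $f_e$ be the $(a,x)$ entry of $(\Sigma_A)^{-1}$. The matrix $\Omega_A$ is block diagonal, with one block for each district. A block contributes to this entry of (1) only if its family contains both $a$ and $x$. Hence
$$f_e=-\lambda_{ab}\sum_{c\in D}\big((\Omega_D)^{-1}\big)_{bc}\,(I-\Lambda)_{xc}. \tag{2}$$

**Step 2: leading terms.** Give each unordered pair of vertices a weight in the interval $(1,2)$, choosing the weights to be linearly independent over $\mathbb Q$. Each edge parameter receives the weight of its pair of endpoints, and each $\omega_{vv}$ receives weight zero. The weight of a monomial is the sum of the weights of its factors.

Expand a function $f$ as a power series in the edge parameters, and let $\mathrm{in}(f)$ be the sum of its terms of least weight. A product of two or more edge parameters is heavier than any single one. So for every vertex $v$ and every adjacent pair $u,v$,
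$$\mathrm{in}(\sigma_{vv})=\omega_{vv},\qquad \mathrm{in}(\sigma_{uv})=\omega_{uv}+\omega_{uu}\lambda_{uv}+\omega_{vv}\lambda_{vu}, \tag{3}$$
where the parameters of absent edges are zero.

In (2), expand $(\Omega_D)^{-1}$ as a geometric series around its diagonal. The sum over $c$ then has one term for each walk from $b$ to $x$ of one of two kinds: a bidirected walk in $D$, or a bidirected walk in $D$ followed by an edge $c\leftarrow x$. Up to sign and powers of the $\omega_{vv}$, this term is the product of the edge parameters along the walk.

At least one such walk exists, because $x\in F_H(D)$. A walk that repeats a vertex can be shortened to a lighter walk of one of the two kinds, so every lightest walk is a path. Since $H$ has no bows, a path of these kinds is specified by its sequence of vertices. Distinct paths from $b$ to $x$ therefore use distinct sets of pairs and have distinct weights. Thus the lightest walk is unique, and
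$$\mathrm{in}(f_e)=\mu_e\,\lambda_e\qquad\text{or}\qquad \mathrm{in}(f_e)=\mu_e\,\lambda_e\lambda_{e'}. \tag{4}$$
Here $\mu_e$ is a signed Laurent monomial in the $\omega$ parameters, and $e'$ is a directed edge out of $x$. Since $x\ne a$, we have $e'\neq e$.

**Step 3: the leading terms have full rank.** Let $\theta_0$ be the point at which all $\omega$ parameters equal 1 and the $\lambda_e$ are distinct primes. Let $(\dot\lambda,\dot\omega)$ be a vector in the kernel of the Jacobian of (3) and (4) at $\theta_0$.

As $H$ has no bows, each adjacent pair carries either a single edge or a 2-cycle and nothing else. So (3) shows that $\dot\omega=0$, and that $\dot\lambda_e=0$ unless $e$ lies on a 2-cycle. It also shows that $\dot\lambda_e+\dot\lambda_{\bar e}=0$ for each 2-cycle $\{e,\bar e\}$. Setting $y_e=|\dot\lambda_e|/\lambda_e$, we get
$$\lambda_e\,y_e=\lambda_{\bar e}\,y_{\bar e}. \tag{5}$$
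Now take logarithmic derivatives in (4). For every edge $e$ on a 2-cycle, either $y_e=0$ or $y_e=y_{e'}$ for some $e'\ne e$. Thus every positive value of $y$ is taken by at least two edges.

Suppose that $y\ne0$. Form an undirected multigraph whose nodes are the distinct positive values of $y$. For each 2-cycle $\{e,\bar e\}$ with $y_e>0$, put a link between $y_e$ and $y_{\bar e}$. Counting loops twice, the degree of a node is the number of directed edges with that value, which is at least two.

The multigraph therefore contains a closed trail. That is, there are edges $e_1,\dots,e_k$ on distinct 2-cycles, with $k\ge1$, such that $y_{\bar e_i}=y_{e_{i+1}}>0$ for all $i$ modulo $k$. Multiplying (5) over these edges gives
$$\prod_{i=1}^k\lambda_{e_i}=\prod_{i=1}^k\lambda_{\bar e_i}.$$
This is impossible for $2k$ distinct primes. So the kernel is trivial.

**Step 4: return to the original functions.** For $t>0$, let $t\cdot\theta$ be the point obtained from $\theta$ by multiplying each parameter of weight $\alpha$ by $t^\alpha$. Let $f$ be one of the functions $\sigma_{vv},\sigma_{uv},f_e$ above, and let $\beta$ be the weight of $\mathrm{in}(f)$. As $t\to0$,
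$$t^{-\beta}f(t\cdot\theta)\longrightarrow\mathrm{in}(f)(\theta)$$
uniformly on a complex neighbourhood of $\theta_0$, so the derivatives converge as well.

By Step 3, the Jacobian of the rescaled functions at $\theta_0$ has rank $n+|H|$ for small $t$. Up to nonzero scalings of its rows and columns, it is the Jacobian of the original functions at $t\cdot\theta_0$. For small $t$, this point is close to $\Lambda=0$, $\Omega=I$, and so it is a valid parameter. All the original functions depend on the parameters only through $\Sigma$. By the chain rule, $\dim H=n+|H|$. ∎

## B Proofs for Acyclic Directed Mixed Graphs

**Proposition 12.** *Let $e=a\to b$ be a determined edge of a directed mixed graph $G$, where $b$ lies on no cycle. Then there are a vertex $z\ne b$ and a set $Z\subseteq V\setminus\{z,b\}$ such that $z,b$ are d-separated given $Z$ in $G^b-e$ and d-connected given $Z$ in $G^b$.*

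*Proof.* Write $H=G-e$ and $H^b=G^b-e$. The four graphs $G,H,G^b,H^b$ have the same bidirected edges.

Since $e$ is determined, some vertices $u,w$ are d-separated given some set $Z_0$ in $H$ but not in $G$. Put
$$A=\mathrm{An}_H(\{u,w\}\cup Z_0),\qquad A'=\mathrm{An}_G(A),\qquad R=A'\setminus A.$$
We have $b\in A$, since otherwise $A'=A$ and $M_G(A)=M_H(A)$. Hence $A'=A\cup\mathrm{An}_G(a)$. The set $R$ may be empty.

As $b$ lies on no cycle, no ancestor of $a$ lies in $W_b\cup\{b\}$. This has three consequences:

1. $R\cap W_b=\emptyset$.
2. Every directed path to $a$ in $G$ is present in $H^b$. In particular, $A'=\mathrm{An}_{G^b}(A)$.
3. Every $r\in R$ has a directed path to $b$ in $G^b$ whose vertices before $b$ all lie in $R$. Indeed, a directed path from $r$ to $a$ is present in $H$, so it cannot enter the set $A$, which is ancestral in $H$. We extend this path by $e$.

**Choosing $z$.** By Observation 4, there are $x,y\in A$ that are non-adjacent in $M_H(A)$ and are joined in $M_G(A')$ by a path with interior in $R$. Neither the first nor the last edge of this path is an edge of $M_H(A)$.

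Call a district of $A'$ *affected* if it meets $R\cup\{b\}$. An unaffected district is also a district of $A$, and it has the same family in $G$ and in $H$. Its family is therefore a clique of $M_H(A)$. It follows that each of $x$ and $y$ lies in the $G$-family of an affected district.

Let $D$ be the district of $b$ in $A$. Since $F_H(D)$ is a clique of $M_H(A)$, it does not contain both $x$ and $y$. Say $x\notin F_H(D)$, and let $D'$ be an affected district with $x\in F_G(D')$. We claim that there is a vertex $z$ with
$$z\in A,\qquad z\in F_{G^b}(D'),\qquad z\notin F_{H^b}(D). \tag{6}$$

*Case 1: $x\in F_{G^b}(D')$.* Take $z=x$. This works because $F_{H^b}(D)\subseteq F_H(D)$.

*Case 2: $x\notin F_{G^b}(D')$.* Then $G$ has an edge $x\to z$ with $z\in D'\cap W_b$. By consequence 1, $z\in A$. The edge $x\to z$ is not $e$, so it is present in $H$. Since $x\notin F_H(D)$, it follows that $z\notin D$. The vertex $z$ has no children in $H^b$, so $z\notin F_{H^b}(D)$. This proves (6).

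**Checking the two conditions.** Since $b\in D$, we have $z\ne b$. Set $Z=A\setminus\{z,b\}$.

The set $A$ is ancestral in $H^b$. The vertex $b$ has no children in $H^b$, so the only family that contains it is $F_{H^b}(D)$. By (6), $z$ and $b$ are non-adjacent in $M_{H^b}(A)$. By Lemma 3, they are d-separated given $Z$ in $H^b$.

On the other hand, (6) shows that $z$ is adjacent in $M_{G^b}(A')$ to a vertex of $D'\cap(R\cup\{b\})$. Every directed edge of $G^b$ inside $A'$ gives an edge of this moral graph. By consequence 3, $z$ is therefore joined to $b$ in $M_{G^b}(A')$ by a path with interior in $R$, and this path avoids $Z$. By consequence 2 and Lemma 3, $z$ and $b$ are d-connected given $Z$ in $G^b$. ∎
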